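# CIRCUITS FROM CANCELLATION: AN $n^{3/2}$ LAW FOR LOW-DIMENSIONAL BEHAVIORS OF WIDE GNNS NEAR GAUSSIAN INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small set of weights that is sufficient and necessary for a behavior is usually read as evidence that a network has localized the behavior. We show that width and random initialization can supply such sets on their own. Consider a Graph Neural Network (GNN) with linear aggregation, fixed depth, width $n$ and bounded spectral norms. Suppose training has moved its hidden matrices, in any way, a Frobenius distance at most $R$ from Gaussian initialization. At any fixed accuracy, with high probability, every behavior whose hidden states lie close to $r$-dimensional subspaces has a circuit with $\tilde O(n^{3/2}\sqrt{r+R^2})$ of the $\Theta(n^2)$ hidden edges. The circuit approximately reproduces every hidden layer of the clean run, and its knockout does the same for the corrupted run. It changes no weight and is found in randomized polynomial time. For a Gaussian layer with Gaussian inputs and $1\ll r\ll n$, we determine the sharp size, $(2+o(1))\,n^{3/2}\sqrt r/\log(n/r)$. For bounded $r$ and $R$, under a flatness condition, one behavior has order $\sqrt n$ sufficient and necessary circuits with pairwise disjoint hidden edges. A weaker size bound, $O(rn^{15/8})$, needs no randomness and holds whenever few weights are close to zero.

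## 1 INTRODUCTION AND RELATED WORK

Circuit discovery explains a behavior by exhibiting a small part of the model that carries it (Conmy et al., 2023; Hanna et al., 2024). GRACE (Anonymous, 2027) brings this program to GNNs at the level of individual weights. It reports circuits that are sufficient and necessary at a small fraction of the edges, and concludes that the behaviors are compactly implemented. That inference depends on a quantity that has not been determined: *how small can a faithful circuit be in a network that has localized nothing?*

Existing theory mostly concerns the search for circuits. GRACE proves that budgeted extraction is NP-hard, Adolfi et al. (2025) prove hardness for many related queries, and Hadad et al. (2026) certify circuits using verification. Experiments show that circuits need not be unique and that they vary with the extraction procedure (Méloux et al., 2025; Sheng & Fu, 2026). These works do not predict the size of a circuit.

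The closest existence theorems come from pruning. Two roadblocks prevent their use here.

**Roadblock 1: a circuit cannot reweight.** Matrix sparsification and network compression rescale or refit the weights they keep (Achlioptas & McSherry, 2007; Aghasi et al., 2017; Arora et al., 2018). A circuit must use each weight as it is. A random $p$-fraction of the edges then carries only a $p$-fraction of the signal in expectation.

**Roadblock 2: the network is trained, and it is its own target.** Masks can make random networks compute useful functions (Zhou et al., 2019). Strong lottery ticket theorems prove this for an untrained host that is larger than the target (Malach et al., 2020; Pensia et al., 2020), with sparsity bounds by Natale et al. (2024). We need a trained layer to reproduce its own $n$ outputs, on activations that may depend arbitrarily on its initialization.

**Contributions.** We overcome both roadblocks by exploiting cancellation. The inputs to a neuron have both signs, so almost all of them can be collected into a group whose sum is nearly zero. The network-level results assume fixed depth, linear aggregation and bounded norms.

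- **Problem formulation.** We introduce *lossless* circuits, which are sufficient and necessary at every hidden layer as well as at the output.
- **Methodology.** Within distance $R$ of Gaussian initialization, a convex program finds a lossless circuit of $\tilde O(n^{3/2}\sqrt{r+R^2})$ hidden edges for every $r$-dimensional behavior, at fixed accuracy (Theorem 1). To our knowledge, no earlier theorem reproduces the layers of a dense trained network with $o(n^2)$ of its unmodified weights.
- **Optimality.** For a Gaussian layer with Gaussian inputs we find the optimal size, including its constant. Each neuron's top signed attributions attain it, while its top $o(n)$ absolute attributions retain almost nothing (Theorem 2).
- **Consequences.** Under a flatness condition, a behavior has many lossless circuits with disjoint hidden edges, and circuits of the same size implement layers the model never learned (Theorem 3). A weaker size bound holds for every network with few near-zero weights (Theorem 4).

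## 2 PRELIMINARIES AND PROBLEM FORMULATION

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Further, $|\cdot|$ is the Euclidean norm, $\circ$ is the entrywise product, and $A_j$ is row $j$ of $A$. Logarithms are natural and $n\ge3$.

### 2.1 GRAPH CLASSIFICATION WITH GNNS

For a graph $G$ on nodes $\mathcal V$, let the columns of $H^0$ be the node features. The network computes

$$A^\ell=H^{\ell-1}P_\ell(G),\qquad H^\ell=\phi\big(W_\ell A^\ell+b_\ell\mathbf 1^\top\big),\qquad \Phi(G)=W_{\rm out}H^L\mathbf 1/|\mathcal V|. \tag{1}$$

The *hidden matrices* $W_2,\dots,W_L$ are $n\times n$. The aggregation matrix $P_\ell(G)$ is a function of the graph. Allowing $P_\ell=I$ covers multi-layer updates, so (1) includes GCN, GIN and ordinary MLPs.

The network is *$K$-bounded*, for $K\ge1$, if:

- $\phi$ is 1-Lipschitz and $\phi(0)=0$;
- all weight and aggregation matrices have spectral norm at most $K$;
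- all biases and node features have Euclidean norm at most $K$.

Up to a rescaling of the hidden states, this is the normalization associated with feature learning (Yang et al., 2023). Throughout, $C$ denotes a constant that depends only on $K$ and $L$ and may change from line to line.

Let $Z_2,\dots,Z_L$ have independent $N(0,1/n)$ entries. The network is *$R$-close to initialization* if $\|W_\ell-Z_\ell\|_F\le R$ for $2\le\ell\le L$. We assume nothing else about training. For scale, $\|Z_\ell\|_F\approx\sqrt n$. An update of bounded spectral norm and rank $\rho$ has $R^2=O(\rho)$, and it can change the network's function completely.

### 2.2 CIRCUIT DISCOVERY

A *behavior* $\mathcal S$ is a finite list of clean–corrupted pairs $(G,G^-)$, each on a common node set. GRACE's dampening produces such pairs. We place the matrices of all pairs side by side, scaling each by $(|\mathcal S||\mathcal V|)^{-1/2}$. Thus $\|H^\ell\|_F$ is the root-mean-square length of a node's state.

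**Definition 1 (Dimension).** *A behavior has dimension $r\ge1$ at accuracy $\varepsilon$ if, for each $1\le\ell<L$, some orthogonal projection $\Pi_\ell$ of rank at most $r$ satisfies $\|(I-\Pi_\ell)H^\ell\|_F\le\varepsilon$ in both the clean and the corrupted run.*

One can always take $r$ to be the total number of nodes in the list. A fixed behavior therefore has bounded dimension as the width grows.

**Definition 2 (Circuit).** *A circuit consists of masks $M_2,\dots,M_L\in\{0,1\}^{n\times n}$ with no empty row or column, together with all entries of $W_1$ and $W_{\rm out}$. Its size is the number $\sum_\ell|M_\ell|$ of hidden edges it keeps.*

Such a circuit is connected end to end. The input and output layers add $O(n)$ edges when the numbers of features and classes are fixed.

As in GRACE, there are two patched runs, both on the clean graph. Let $A_-$ be a layer's input in the corrupted run, and let $A$ be its input in the patched run. The product $WA$ is replaced by

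$$(M\circ W)A+(W-M\circ W)A_-\quad\text{in the circuit-only run,}$$
$$(M\circ W)A_-+(W-M\circ W)A\quad\text{in the knockout run.}$$

Let $D$, $D_{\rm only}$ and $D_{\rm ko}$ be the mean KL divergences from the clean prediction to the corrupted, circuit-only and knockout predictions. When $D>0$, GRACE's sufficiency is $\sigma=1-D_{\rm only}/D$ and its necessity is $\nu=D_{\rm ko}/D$.

**Definition 3 (Lossless circuit).** *A circuit is $\gamma$-lossless if $\|(W_\ell-M_\ell\circ W_\ell)A^\ell\|_F\le\gamma$ for $2\le\ell\le L$ in each of the clean, corrupted, circuit-only and knockout runs.*

**Proposition 1.** *In a $K$-bounded network, a $\gamma$-lossless circuit has the following properties.*

*(i) Every layer of the circuit-only run is within $C\gamma$ of the clean run.*

*(ii) Every layer of the knockout run is within $2\gamma$ of the corrupted run. This holds for layer $\ell$ even if only the circuit's edges in layer $\ell$ are knocked out.*

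*(iii) If $D>0$, then $\sigma\ge1-C\gamma^2/D$ and $\nu=1$.*

PROOF. See App. A.

The equality $\nu=1$ holds simply because the readout belongs to the circuit. The substantive form of necessity is (ii).

**Problem 1.** *Determine how many edges a lossless circuit needs, and find one of that size efficiently.*

## 3 PROPOSED METHODOLOGY

We treat one layer at a time. Fix a hidden matrix $W$, its initialization $Z$, and an input matrix $A$ with $n$ rows.

### 3.1 ROADBLOCK 1: DELETION WITHOUT REWEIGHTING

Relax the mask to $q\in[0,1]^{n\times n}$ and charge for both size and error:

$$\mathrm{OPT}(A,\lambda)=\min_{q}\ \sum_{ij}q_{ij}+\lambda\|(W-q\circ W)A\|_F. \tag{2}$$

Layerwise convex pruning goes back to Net-Trim (Aghasi et al., 2017). Here the constraint $0\le q\le1$ forbids any weight from growing or changing sign.

**Lemma 1.** $\displaystyle \mathrm{OPT}(A,\lambda)=\max_{\|V\|_F\le\lambda}\ \sum_{ij}\min\{W_{ij}(VA^\top)_{ij},\,1\}.$

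PROOF. Write the error term as $\max_V\langle W-q\circ W,VA^\top\rangle$. The objective is affine in each of $q$ and $V$, and both range over compact convex sets, so the minimum and maximum commute. Finally, $\min_{0\le q\le1}\,[q+(1-q)y]=\min\{y,1\}$. □

The number $W_{ij}(VA^\top)_{ij}$ is the attribution score of edge $(i,j)$ for the linear metric $V$. The dual caps positive scores but counts negative scores in full. A large relaxed circuit is therefore forced only when some metric gives predominantly positive scores.

### 3.2 ROADBLOCK 2: DEPENDENCE ON TRAINING

If $A$ is close to rank $r$, then $VA^\top$ is a rank-$r$ matrix plus a matrix of small nuclear norm. We bound the dual over all such matrices at once, so the dependence of $A$ on $Z$ no longer matters.

**Lemma 2.** *With probability at least $1-e^{-n}$ over $Z$, the following holds for every integer $1\le\rho\le n$, where $k=n^{3/2}\sqrt{\rho\log n}$. If $\|W-Z\|_F^2\le\rho$, $\operatorname{rank}X\le\rho$, $\|X\|_F\le n^2$ and $\|Y\|_*\le k$, then*

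$$\sum_{ij}\min\{W_{ij}(X+Y)_{ij},\,1\}\le Ck.$$

PROOF. See App. B.1.

Uniform bounds over low-rank matrices and nuclear-norm balls are familiar from matrix completion (Srebro & Shraibman, 2005). The extra difficulty is that $w\mapsto\min\{wx,1\}$ is arbitrarily steep for large $x$, so a tiny weight update can change it greatly. We dominate it by a function that has Gaussian mean zero and an absolute Lipschitz constant in $w$.

### 3.3 CIRCUIT EXTRACTION

Set $\rho=\lceil r+R^2\rceil$ and $k=n^{3/2}\sqrt{\rho\log n}$. If $k\log n>\varepsilon^2n^2$, keep the whole model. Otherwise process $\ell=2,\dots,L$ in order.

Let $A$ concatenate the inputs of layer $\ell$ in the four runs, scaled so that $\|A\|_F=1$. (If $A=0$, perform only step 4.) Let $\delta$ be $\varepsilon$ plus the Frobenius distance from $A$ to the matrices of rank at most $r$.

1. Keep all outgoing edges of each neuron $j$ with $|A_j|^2>\theta:=\varepsilon^2n/(k\log n)$. Let $A'$ be $A$ with these rows set to zero.
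2. Solve (2) for $A'$, with $\lambda=k/\delta$.
3. Keep each remaining edge independently with probability $q_{ij}$, as in randomized rounding (Raghavan & Thompson, 1987).
4. Add a perfect matching of weights of magnitude at most $2K/\sqrt n$.

**Theorem 1.** *With probability at least $1-C/n$ over the initialization, the following holds simultaneously for all $R$, $r$ and $\varepsilon\in(0,1]$. In every $K$-bounded network that is $R$-close to initialization, every behavior of dimension $r$ at accuracy $\varepsilon$ has a $C\varepsilon$-lossless circuit of size at most*

$$C\,\varepsilon^{-2}\sqrt{r+R^2}\;n^{3/2}\log^{3/2}n.$$

*Given $r$, $R$ and $\varepsilon$, the procedure above finds one in randomized polynomial time, without access to the initialization.*

PROOF. See App. B.2.

At fixed accuracy, the circuit is a vanishing fraction of the model whenever $r+R^2=o(n/\log^3n)$. The bound does not depend on the number or size of the graphs. It assumes no sparsity of weights or activations.

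## 4 ANALYSIS

We examine three questions raised by Theorem 1.

- **RQ1: Size.** Is $n^{3/2}\sqrt r$ the right scale?
- **RQ2: Identifiability.** Does a lossless circuit single out the weights that store a behavior?
- **RQ3: Scope.** Do sparse circuits exist after the initialization has been forgotten?

### 4.1 RQ1: SIZE

The exponent $3/2$ is forced in any layer without outlying weights or neurons.

**Proposition 2.** *Consider a hidden layer in the clean run. Suppose that all $|W_{ij}|$, $|A_j|$ and $|(WA)_i|$ are at most $\mu/\sqrt n$, and that $\|WA\|_F\ge2\gamma$. Then every $\gamma$-lossless circuit has at least $\|WA\|_F^2\,n^{3/2}/(2\mu^3)$ edges in that layer.*

PROOF. Losslessness gives $\langle(M\circ W)A,WA\rangle\ge\|WA\|_F^2/2$. The left side is a sum of $|M|$ terms $W_{ij}\langle A_j,(WA)_i\rangle$, each at most $\mu^3n^{-3/2}$. □

For Gaussian inputs we can determine the whole curve of error against size. Let $A$ be an $n\times r$ standard Gaussian matrix, independent of $Z$. Define

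$$\operatorname{err}(M)=\frac{\|(Z-M\circ Z)A\|_F}{\|ZA\|_F},\qquad k_0=\frac{2\,n^{3/2}\sqrt r}{\log(n/r)}.$$

The *score* of edge $(i,j)$ is $Z_{ij}\langle A_j,(ZA)_i\rangle$. This is activation times gradient for the metric $\frac12\|ZA\|_F^2$.

**Theorem 2.** *In this Gaussian model, let $r\to\infty$ and $r/n\to0$, and fix $\tau\in(0,1]$. With probability tending to one:*

*(i) Every mask with at most $\tau k_0$ edges has $\operatorname{err}\ge1-\tau-o(1)$.*

*(ii) If each neuron keeps its $\lceil\tau k_0/n\rceil$ incoming edges of largest score, then $\operatorname{err}=1-\tau+o(1)$.*

*(iii) If each neuron keeps its $m$ incoming edges of largest absolute score, for a given $m=o(n)$, then $\operatorname{err}=1+o(1)$.*

PROOF. See App. C.

This model is an instance of (1). Take the identity activation, $W_1=A/\sqrt n$, $W_2=Z$, and $r$ one-node graphs with distinct one-hot features, corrupted by setting the features to zero. The dependence of Theorem 1 on $n$ and $r$ is thus optimal up to logarithms.

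Part (iii) bears on objectives that add up absolute attributions, as GRACE's does. In this model, discarding the sign keeps opposing edges together, and they cancel inside the circuit.

### 4.2 RQ2: IDENTIFIABILITY

Call a matrix *$m$-flat* if its entries have magnitude at most $1/(11m\sqrt n)$.

**Theorem 3.** *With probability at least $1-C/n$ over the initialization, the following holds for every $K$-bounded network that is $R$-close to initialization. Let $m\le\sqrt n$ be a positive integer with $\varepsilon_m:=m^{-1/4}+Rm^{-1/2}\le1$, and let $U_2,\dots,U_L$ be any $m$-flat matrices. Then there are $m$ circuits with pairwise disjoint hidden edges, each with at most $5n^2/m$ edges per hidden layer, such that*

$$\|M_\ell\circ W_\ell-U_\ell\|\le C\varepsilon_m\qquad\text{and}\qquad\|M_\ell\circ(W_\ell-Z_\ell)\|\le C\varepsilon_m. \tag{3}$$

*Suppose further that a behavior has dimension $r$ at accuracy $\varepsilon\le1$, and that the matrices $W_\ell\Pi_{\ell-1}$ are $m$-flat. Then, for $U_\ell=W_\ell\Pi_{\ell-1}$, all $m$ circuits are $C(\varepsilon+\varepsilon_m)$-lossless.*

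PROOF. See App. D.

The root-mean-square entry of $W_\ell\Pi_{\ell-1}$ is at most $K\sqrt r/n$. If its largest entry is at most $\mu\sqrt r/n$, with $\mu\ge1$, we may take $m=\lfloor\sqrt{n/r}/(11\mu)\rfloor$. For bounded $r$, $R$ and $\mu$, three consequences follow.

First, there are order $\sqrt n$ circuits with disjoint hidden edges, and each is both sufficient and necessary. Knocking out one of them in a single layer corrupts that layer, although all the others remain intact.

Second, resetting their hidden weights to the initial values has vanishing effect. What the hidden layers learned enters these circuits through the choice of mask.

Third, $U_\ell$ need not be related to the model. Circuits of the same size implement any flat layer, and the approximation holds in spectral norm, hence on all inputs.

### 4.3 RQ3: SCOPE

Some hypothesis on the weights is needed. If every weight equals $1/n$ and all inputs are equal, nothing cancels, and relative error $\varepsilon$ requires a $(1-\varepsilon)$-fraction of the edges. A condition that can be read off the weight histogram is enough.

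**Theorem 4.** *Consider any $K$-bounded network in which each hidden matrix has at most $Kn^{7/4}$ entries of magnitude below $n^{-3/4}$. Every behavior of dimension $r$ at accuracy $\varepsilon\in(0,1]$ has a $C\varepsilon$-lossless circuit of size at most $C\varepsilon^{-2}rn^{15/8}$.*

PROOF. See App. E.

The condition says that the histogram of $\sqrt n\,W_\ell$ has bounded average density on $(-n^{-1/4},n^{-1/4})$.

## 5 CONCLUSION

In a wide, norm-bounded GNN near Gaussian initialization, low dimension alone gives a behavior a sparse circuit that is sufficient and necessary at every layer. For bounded $R$ and fixed accuracy, the worst-case fraction of edges required is $\sqrt{r/n}$, up to logarithms. The existence of a faithful circuit at that scale is therefore not evidence of localization. A claim of localization should be compared with the best circuit in a dense network whose activations have the same dimension.

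**Limitations.** The results are asymptotic in the width. They do not show that the particular circuits GRACE finds at widths 32 and 64 are artifacts. The lower bounds concern lossless circuits, and a circuit that matches only the output may be smaller. Our constants grow exponentially with depth, and attention is not covered. We do not claim that the dependence on $R$, or the exponent $15/8$, is optimal.

## A FROM LAYERS TO NETWORKS

**Proof of Proposition 1.** Layer 1 lies entirely in the circuit. It is therefore exactly clean in the circuit-only run and exactly corrupted in the knockout run.

For a later layer, put $B=W-M\circ W$. The circuit-only and clean pre-activations differ by

$$W(A_{\rm only}-A_{\rm clean})+B(A_--A_{\rm only}).$$

The distances $e_\ell$ between their states thus satisfy $e_\ell\le K^2e_{\ell-1}+2\gamma$, which gives (i).

The knockout and corrupted pre-activations differ by $B(A_{\rm ko}-A_-)$. If only this layer is knocked out, they differ by $B(A_{\rm clean}-A_-)$. Both have norm at most $2\gamma$, which gives (ii).

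The Hessian of log-sum-exp is at most $I$. Hence the KL divergence between two softmax distributions is at most half the squared distance between their logits, and $D_{\rm only}\le K^2e_L^2/2$. The knockout patches every readout edge, so $D_{\rm ko}=D$. □

**Lemma 3.** *Let a behavior of a $K$-bounded network have dimension $r$ at accuracy $\varepsilon\le1$. Choose $M_2,\dots,M_L$ in order, with no empty row or column. Suppose that each satisfies*

$$\|(W_\ell-M_\ell\circ W_\ell)A\|_F\le C\big(\|(I-\Pi_{\ell-1})A\|_F+\varepsilon\|A\|_F\big), \tag{4}$$

*where $A$ concatenates the inputs of layer $\ell$ in the four runs. Then the circuit is $C\varepsilon$-lossless.*

PROOF. The matrix $A$ depends only on earlier masks. By induction and the preceding proof, each patched state of layer $\ell-1$ is within $C\varepsilon$ of the clean or the corrupted state. Those two states have norm at most $C$.

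Aggregation multiplies on the right by a matrix of norm at most $K$, and so commutes with $I-\Pi_{\ell-1}$. Therefore $\|A\|_F\le C$ and $\|(I-\Pi_{\ell-1})A\|_F\le C\varepsilon$. Now (4) gives losslessness at layer $\ell$. □

**Connectivity.** Each row and column of $W$ has norm at most $K$, so at most $n/4$ of its entries exceed $2K/\sqrt n$ in magnitude. By Hall's theorem, the remaining entries contain a perfect matching. Adding it to a mask costs at most $n$ edges and changes $M\circ W$ by at most $2K/\sqrt n$ in spectral norm. This preserves (4) whenever $\varepsilon\ge n^{-1/2}$.

## B EXISTENCE OF SPARSE CIRCUITS

Write $g=\sqrt n\,Z$ and $\kappa=\mathbb E|g_{ij}|=\sqrt{2/\pi}$. We use three standard facts (Ledoux & Talagrand, 1991; Vershynin, 2018).

- **Concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.
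- **Contraction.** If the $e_a$ are independent uniform signs and $\psi_a$ is $\Lambda_a$-Lipschitz, then $\mathbb E\sup_y\sum_ae_a\psi_a(y_a)\le\mathbb E\sup_y\sum_ae_a\Lambda_ay_a$, where $y$ ranges over any bounded set.
- **Spectral norm.** An $n\times n$ matrix of i.i.d. centered sub-Gaussian entries has expected spectral norm $O(\sqrt n)$.

Let $\zeta_{ij}=g_{ij}$ for all $i,j$, or $\zeta_{ij}=\kappa-|g_{ij}|$ for all $i,j$. If the $\psi_{ij}$ are 1-Lipschitz, then

$$\mathbb E\sup_{\|Y\|_*\le t}\ \sum_{ij}\zeta_{ij}\psi_{ij}(Y_{ij})\le Ct\sqrt n. \tag{5}$$

To see this, subtract an independent copy $\zeta'$. By Jensen's inequality, this can only increase the left side. The entries of $\zeta-\zeta'$ are symmetric. Contraction, applied conditionally on their magnitudes, gives the bound $t\,\mathbb E\|\zeta-\zeta'\|\le Ct\sqrt n$.

### B.1 THE DUAL BOUND

**Proof of Lemma 2.**

*A Lipschitz majorant.* We always have $\min\{wx,1\}\le wx$. When $|x|\ge2/\kappa$, we also have

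$$\min\{wx,1\}\le1+\frac{w\operatorname{sign}x-|w|}{\kappa}.$$

Indeed, the right side equals $1$ if $wx\ge0$, and it equals $1-2|w|/\kappa\ge wx$ otherwise.

Combine the two bounds with weights $1-s(x)$ and $s(x)$, where $s(x)=\min\{1,(\kappa|x|/2-1)_+\}$. For all real $w$ and $x$, this gives

$$\min\{wx,1\}\le\alpha(x)\,w+\beta(x)\,(\kappa-|w|), \tag{6}$$

where $\alpha(x)=(1-s(x))x+s(x)\operatorname{sign}(x)/\kappa$ and $\beta(x)=s(x)/\kappa$. Both functions are bounded and Lipschitz, with absolute constants.

*Removing the training update.* For a matrix $T$, define

$$S(T)=\sum_{ij}\Big[\alpha(T_{ij}/\sqrt n)\,g_{ij}+\beta(T_{ij}/\sqrt n)\,(\kappa-|g_{ij}|)\Big].$$

Apply (6) with $w=\sqrt n\,W_{ij}$ and $x=(X+Y)_{ij}/\sqrt n$. The sum in the lemma is at most

$$S(X+Y)+C\sqrt n\sum_{ij}|W_{ij}-Z_{ij}|\le S(X+Y)+Cn^{3/2}\sqrt\rho.$$

It remains to prove that $S(X+Y)\le Ck$ uniformly.

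*A fixed low-rank part.* Fix $X_0$ and let $S^*=\sup_{\|Y\|_*\le2k}S(X_0+Y)$. The coefficients in $S$ are $(C/\sqrt n)$-Lipschitz in $Y_{ij}$, so (5) gives $\mathbb ES^*\le Ck$.

Since $\alpha$ and $\beta$ are bounded, $S^*$ is $Cn$-Lipschitz in $g$. Also $k^2/n^2=n\rho\log n$. So for any prescribed $C_1$ there is a $C$ such that

$$\Pr[S^*>Ck]\le\exp(-C_1n\rho\log n).$$

*All low-rank parts.* By the singular value decomposition, $X=FF'^\top$ for $n\times\rho$ matrices $F,F'$ with entries of magnitude at most $n$. Round these entries toward zero, to multiples of $n^{-5}$, and let $X_0$ be the resulting product.

Each entry of $X$ moves by at most $2n^{-3}$. Hence $\|X-X_0\|_*\le2/n\le k$, and the difference can be absorbed into $Y$. There are at most $(2n^6+1)^{2n\rho}$ possible matrices $X_0$. A union bound over $X_0$ and $\rho$, with $C_1$ large, finishes the proof. □

### B.2 ROUNDING

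**Proof of Theorem 1.** With probability at least $1-C/n$, every hidden layer satisfies Lemma 2 and $\max_{ij}Z_{ij}^2\le9\log n/n$. We work on this event.

If $k\log n>\varepsilon^2n^2$, the whole model meets the size bound. Otherwise $\rho\le n$, $k/\varepsilon\le n^2$ and $\varepsilon\ge n^{-1/2}$. Fix a layer.

*The relaxed solution.* Truncate the singular value decomposition of $A$, and then zero the rows removed in step 1. This gives $A'=B+E$, with $\operatorname{rank}B\le r$, $\|B\|_F\le1$ and $\|E\|_F\le\delta$. For $\|V\|_F\le\lambda=k/\delta$, we have

$$\operatorname{rank}(VB^\top)\le\rho,\qquad\|VB^\top\|_F\le n^2,\qquad\|VE^\top\|_*\le\lambda\delta=k.$$

Lemmas 1 and 2 yield $\mathrm{OPT}(A',\lambda)\le Ck$. Consequently

$$\sum_{ij}q_{ij}\le Ck,\qquad\|(W-q\circ W)A'\|_F\le C\delta.$$

*The rounded mask.* Let $M$ be the mask after step 3. It keeps the columns chosen in step 1 entirely, so

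$$(W-M\circ W)A=(W-q\circ W)A'+((q-M)\circ W)A'.$$

By independence, the last term has expected squared norm at most

$$\theta\sum_{ij}q_{ij}W_{ij}^2\le2\theta\Big(\frac{9\log n}{n}\sum_{ij}q_{ij}+R^2\Big)\le C\theta\,\frac{k\log n}{n}=C\varepsilon^2.$$

Here we used $R^2\le\rho\le k/n$. By Markov's inequality, with probability at least $1/2$, step 3 keeps at most $Ck$ edges and adds error at most $C\varepsilon$.

Step 1 selects at most $1/\theta$ neurons and so keeps at most $n/\theta=k\log n/\varepsilon^2$ edges. Step 4 was analyzed in App. A. The total size is therefore as claimed.

Since $\delta\le\varepsilon+\|(I-\Pi_{\ell-1})A\|_F$, the mask satisfies (4). Lemma 3 now gives losslessness.

*Running time.* Problem (2) is a second-order cone program, and it suffices to solve it to additive error $k$. The outcome of step 3 can be checked, and the step can be repeated until it succeeds. □

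## C THE SHARP SIZE

**Proof of Theorem 2.** Put

$$\eta=\sqrt{r/n},\qquad p=\frac{\tau k_0}{n^2}=\frac{\tau\eta}{\log(1/\eta)},\qquad t=\log(1/p).$$

Then $pn\to\infty$, $p=o(\eta)$ and $pt=(\tau+o(1))\eta$.

**One row.** Let $g\in\mathbb R^n$ be a row of $\sqrt n\,Z$. Define

$$y=A^\top g,\qquad v=y/|y|,\qquad u=Av,\qquad s_j=g_ju_j.$$

The $s_j$ are the scores of this row, up to a common positive factor. We have $|y|/(n\eta)\to1$ in $L^2$.

If the row keeps a set $J$, its error, scaled by $\sqrt n$, is $y-\sum_{j\in J}g_jA_j$. The component of this error along $v$ is $|y|-\sum_{j\in J}s_j$.

Condition on $g$. The projection of the columns of $A$ onto $g^\perp$ is independent of $y$. This has two consequences.

(a) The component of $u$ in $g^\perp$ is standard Gaussian there. It is independent of $\langle u,g\rangle/|g|=|y|/|g|$, which has the $\chi_r$ distribution.

(b) Given $(g,y,u)$, the vectors $Av'$, with $v'$ ranging over an orthonormal basis of $v^\perp$, are standard Gaussian in $g^\perp$.

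Let $J$ have size $m=o(n)$ and be determined by $(g,u)$. By Cauchy–Schwarz,

$$\sum_{j\in J}g_j^2\le\Big(m\sum_jg_j^4\Big)^{1/2}=o(n)\quad\text{in }L^4. \tag{7}$$

By (b), the error orthogonal to $v$ has second moment at most $r\,\mathbb E\sum_{j\in J}g_j^2=o(n^2\eta^2)$. For parts (ii) and (iii), it thus suffices to find the $L^2$ limit of $\sum_{j\in J}s_j/(n\eta)$. The rows are identically distributed, so the conclusion follows by averaging their squared errors.

**A change of measure.** Put $\omega=\sqrt{r-1}/|g|$ and $\xi=u-\omega g$. Then

$$s_j=g_j\xi_j+\omega g_j^2.$$

Every fixed moment of $\omega/\eta$ is bounded for large $n$.

The logarithm of the $\chi_r$ density has second derivative at most $-1$ and is maximized at $\sqrt{r-1}$. By Stirling's formula, the density there is bounded by an absolute constant. So the density is at most $Ce^{-(x-\sqrt{r-1})^2/2}$.

By (a), the law of $(g,\xi)$ therefore has density at most $C$ with respect to the standard Gaussian measure on $\mathbb R^{2n}$. For moment bounds and $L^2$ limits within one row, we may treat $g$ and $\xi$ as independent standard Gaussians.

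**Proof of (ii).** We have $g_j\xi_j\le(g_j^2+\xi_j^2)/2$, which is a standard exponential variable. The overshoot $\Omega=\sum_j(g_j\xi_j-t)_+$ thus has $L^2$ norm $O(pn)=o(n\eta)$.

Let $T$ be the sum of the $m=\lceil pn\rceil$ largest products $g_j\xi_j$. Then

$$\frac mn\sum_jg_j\xi_j\le T\le mt+\Omega. \tag{8}$$

For fixed $a\in(0,1)$ and large $n$,

$$\Pr[g_j\xi_j>at]\ge\Pr[g_j>\sqrt{at}\,]^2=p^{a+o(1)}\ge4p.$$

By Chebyshev's inequality, at least $m$ products exceed $at$ with probability tending to one. Hence $T/(n\eta)\to\tau$ in probability. After division by $n\eta$, both outer terms in (8) converge in $L^2$, so this convergence also holds in $L^2$.

By (7), the terms $\omega g_j^2$ change the sum over any $m$ indices by $o(n\eta)$ in $L^2$, uniformly in the indices. So the sum of the $m$ largest $s_j$, divided by $n\eta$, also tends to $\tau$ in $L^2$.

**Proof of (i).** Restore the row index $i$. Simultaneously for all masks with at most $pn^2$ edges,

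$$\sum_{ij}M_{ij}s_{ij}\le pn^2t+\sum_i\Omega_i+\Big(pn^2\sum_{ij}\omega_i^2g_{ij}^4\Big)^{1/2}.$$

The first term is $(\tau+o(1))n^2\eta$. The other two have expectation $o(n^2\eta)$.

Meanwhile, $\sum_i|y_i|=(1+o(1))n^2\eta$. The components of the row errors along the $v_i$ therefore sum to at least $(1-\tau-o(1))n^2\eta$. By Cauchy–Schwarz, the error has Frobenius norm at least $(1-\tau-o(1))n^{3/2}\eta$. Finally, $\|\sqrt n\,ZA\|_F=(1+o(1))n^{3/2}\eta$.

**Proof of (iii).** Under the standard Gaussian law of $(g,\xi)$, the coordinates $u_j\sim N(\omega g_j,1)$ are independent given $g$. Condition on $g$ and on all the $|u_j|$. This determines the kept set $J$. The $s_j$ remain independent, with means

$$|s_j|\tanh(\omega|s_j|)\in[0,\ \omega s_j^2].$$

Put $Q=\sum_{j\in J}s_j^2$. As in (7), $Q=o(n)$ in $L^4$. Hence

$$\mathbb E\Big(\sum_{j\in J}s_j\Big)^2\le\mathbb E\big[\omega^2Q^2+Q\big]=o(n^2\eta^2).\qquad\square$$

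## D DISJOINT CIRCUITS

**Proof of Theorem 3.** By enlarging $C$, we may assume that $n$ is large. Fix a layer and let $g=\sqrt n\,Z$.

*The good event.* Consider

$$\Gamma=\sup_{\|X\|_*\le1}\ \sum_{ij}(\kappa-|g_{ij}|)\,|X_{ij}|.$$

By (5), $\mathbb E\Gamma\le C\sqrt n$, and $\Gamma$ is 1-Lipschitz in $g$. So with probability at least $1-C/n$,

$$\Gamma\le C\sqrt n,\qquad\|Z\|\le3,\qquad\sum_{ij}Z_{ij}^4\le4.$$

The last bound follows from Chebyshev's inequality, since the sum has mean 3 and variance $O(n^{-2})$.

*A relaxed mask.* Put $p=1/(2m)$ and $U'=4U/p$. Flatness gives $|U'_{ij}|\le8/(11\sqrt n)\le\kappa/\sqrt n$. By the minimax theorem,

$$\min_{T\in[-1,1]^{n\times n}}\|U'-T\circ Z\|=\max_{\|X\|_*\le1}\Big(\langle U',X\rangle-\sum_{ij}|Z_{ij}X_{ij}|\Big)\le\frac{\Gamma}{\sqrt n}\le C.$$

Take a minimizer $T$ and set $q_{ij}=p/2+pT_{ij}/4\in[p/4,3p/4]$. Then

$$\|q\circ Z-U\|\le\tfrac p2\|Z\|+\tfrac p4\|T\circ Z-U'\|\le Cp.$$

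*Disjoint roundings.* Assign each edge independently to at most one of $2m$ masks, choosing each mask with probability $q_{ij}$. This is possible because $2mq_{ij}\le3/4$. Each single mask $M$ then has independent Bernoulli$(q_{ij})$ entries.

Latała (2005) proves that a matrix $E$ with independent centered entries satisfies

$$\mathbb E\|E\|\le C\Big[\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EE_{ij}^4\Big)^{1/4}\Big].$$

For $E=(M-q)\circ Z$, with $Z$ fixed, the right side is at most $Cp^{1/4}$. We also have $\mathbb E\|M\circ(W-Z)\|_F^2\le pR^2$ and $\mathbb E|M|\le pn^2$. The probability of an empty row or column is at most $2ne^{-pn/4}\le1/10$.

Call a mask *good* if it has no empty row or column and each of these three quantities is at most ten times its stated bound. By Markov's inequality, each mask is good with probability above $1/2$. Some outcome therefore has $m$ good masks, and they satisfy (3) and the size bound. Form circuit $s$ from the $s$-th good mask of every layer.

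*Losslessness.* If $U=W\Pi$, then for every $A$,

$$\|(W-M\circ W)A\|_F\le K\|(I-\Pi)A\|_F+C\varepsilon_m\|A\|_F.$$

Apply Lemma 3 at accuracy $\max\{\varepsilon,\varepsilon_m\}$. □

## E NETWORKS WITHOUT RANDOMNESS

**Proof of Theorem 4.** Put $\delta=rn^{-1/8}/\varepsilon^2$. If $\delta>1/(2K)$, keep the whole model. Otherwise $n^{-1/8}\le\varepsilon^2/(2K)$. Fix $W$, $\Pi$ and $A$. We construct a mask that satisfies (4).

*Setting aside heavy columns.* Let $\mathcal J=\{j:\Pi_{jj}\le r/(\delta n)\}$, which omits at most $\delta n$ indices. Let $E$ be the coordinate projection onto $\mathcal J$. Let $\Pi'$ be the spectral projection of $E\Pi E$ onto the eigenvalues that are at least $\varepsilon^2$. Then

$$\operatorname{rank}\Pi'\le r,\qquad\Pi'=\Pi'E,\qquad\Pi'_{jj}\le\frac{r}{\varepsilon^2\delta n},\qquad\|(I-\Pi')E\Pi\|\le\varepsilon.$$

Put $U=W\Pi'$. Since $WE-U=W(I-\Pi')E$, we get

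$$\|(WE-U)A\|_F\le K\big(\varepsilon\|A\|_F+\|(I-\Pi)A\|_F\big). \tag{9}$$

*Setting aside heavy rows.* We have $\|U\|_F^2\le rK^2$. So the set $\mathcal I=\{i:|U_i|^2\le rK^2/(\delta n)\}$ omits at most $\delta n$ rows. Since $U=U\Pi'$, every $i\in\mathcal I$ satisfies

$$|U_{ij}|\le|U_i|\sqrt{\Pi'_{jj}}\le\frac{Kr}{\varepsilon\delta n}=K\varepsilon n^{-7/8}.$$

*The relaxed mask.* Put $\beta=K\varepsilon n^{-1/8}\le\varepsilon^3/2$. Outside $\mathcal I\times\mathcal J$, set $q_{ij}=1$. Inside, set

$$q_{ij}=\begin{cases}\beta+U_{ij}/W_{ij}&\text{if }|W_{ij}|\ge n^{-3/4},\\ \beta&\text{otherwise.}\end{cases}$$

These values lie in $[0,2\beta]\subseteq[0,1]$.

On $\mathcal I\times\mathcal J$ we have $q\circ W=\beta W+U-U^{\rm s}$, where $U^{\rm s}$ is $U$ restricted to the positions of the small weights in that block. By hypothesis,

$$\|U^{\rm s}\|_F\le K\varepsilon n^{-7/8}\,(Kn^{7/4})^{1/2}=K^{3/2}\varepsilon.$$

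Together with (9) and $\beta\|W\|\le K\varepsilon$, this proves (4) for $q$.

*Rounding.* Keep each edge independently with probability $q_{ij}$. Every column of $W$ has norm at most $K$, so the added error has expected squared norm at most $2\beta K^2\|A\|_F^2\le K^2\varepsilon^2\|A\|_F^2$. The expected size is at most $(2\delta+2\beta)n^2\le C\delta n^2$.

By Markov's inequality, some outcome meets both bounds up to a constant factor. Add the matching of App. A and apply Lemma 3. □
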